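# One-Pass Learning of Neural Tangent Rankers: A $T^{1/3}$ Barrier for RankNet SGD and Its Removal by Random Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Wang (2022) obtain polylogarithmic pairwise regret for neural online learning to rank by retraining on all past clicks. They ask whether online stochastic gradient descent (SGD) could be used instead. We answer this for the tangent (linearized) ranker, assuming logistic pairwise feedback, a true parameter of norm at most $S$, and score differences between $\Delta$ and a constant.

Plain SGD on the RankNet loss, started at zero, fails. For every schedule of step sizes in $[0,1]$ fixed in advance, some sequence of two-document queries in three dimensions forces regret $\Omega(T^{1/3})$. A constant step size attains $O(T^{1/3})$ on every fixed sequence of two-document queries.

On the same sequences, rounding each step at random gives regret $O(S^2\log T/\Delta^4)$ in any dimension. This is minimax optimal for long horizons and unrestricted dimension. With two parameter vectors and no stored examples, logarithmic regret extends to longer lists, provided that every adjacent pair can be observed and the queries do not depend directly on past clicks.

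## 1 Introduction

Online learning to rank (OL2R) improves a ranker from the clicks on the lists it serves. Jia and Wang (2022) extended its theory to neural rankers. Their algorithm, olRankNet, has a gap-dependent bound of $O(\tilde d\log^2T)$ on the number of mis-ordered pairs, where $\tilde d$ is an effective dimension of the neural tangent kernel (NTK). It refits the network to the whole click log in each round, and it keeps a $p\times p$ matrix for a network with $p$ parameters. Their paper closes by asking whether online SGD or a variant can avoid the refitting.

The usual analysis of SGD gives regret $O(\sqrt T)$. With a gap between scores one might expect much better, because small fluctuations of the iterate do not change a ranking. However, the sigmoid converts these fluctuations into a systematic force on the parameter. We construct queries that accumulate this force along a rarely tested direction until the ranking along it is reversed. Small steps weaken the force but learn slowly. The best compromise gives worst-case regret $\Theta(T^{1/3})$ on fixed sequences of two-document queries (Theorems 3 and 4).

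We then remove the obstruction. RankNet multiplies its update by a coefficient in $(0,1)$. We evaluate this coefficient at the midpoint of the full step and use it as the *probability* of taking that step. For every query, the resulting Markov chain preserves a Gaussian centered exactly at the unknown true parameter. Ranking errors are paid for by decreases in the relative entropy to this Gaussian, which initially does not depend on the dimension.

This gives logarithmic regret without replay, a confidence matrix or the factor $\tilde d$ (Theorem 5). For two-document queries, bounded score differences and long horizons, no algorithm has a better dimension-free rate (Proposition 6). All results concern the tangent model under Assumptions 1 and 2 below.

## 2 Related Work

**Online learning to rank.** PairRank (Jia et al., 2021) and olRankNet explore the pairs whose order is uncertain. Jia and Wang (2022b) replace the confidence matrix by an ensemble trained on perturbed feedback. Our bound improves on that of olRankNet in $T$ and $\tilde d$. It has $S^2/\Delta^4$ in place of $\tilde d/\Delta^2$, so it need not be smaller when $\tilde d$ and $\Delta$ are both small. Alternating between odd and even adjacent pairs is used in BubbleRank (Li et al., 2019).

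**Learning with noisy labels.** For two documents, the rate $S^2\log T/\Delta^4$ follows from Ben-David et al. (2009), using $T^{O(S^2/\Delta^2)}$ experts. Our contribution is to attain it in $O(p)$ time per comparison. Online gradient descent has the same cost and a $\sqrt T$ guarantee (Zinkevich, 2003). The online Newton step has a $p\log T$ guarantee and stores a matrix (Hazan et al., 2007).

The logistic form of the noise matters. For margin halfspaces with uniformly flipped labels, Diakonikolas et al. (2023) give statistical-query evidence that efficient learners need order $1/\varepsilon^2$ samples for error $\varepsilon$. Under logistic noise, Theorem 5(a) applied to i.i.d. queries gives $\tilde O(1/\varepsilon)$.

**Analysis of stochastic updates.** Constant-step SGD is known to have a stationary bias of the order of its step size (Dieuleveut et al., 2020). We determine the worst-case cost of this bias in ranking errors, over all schedules in $[0,1]$. Our upper bound for SGD separates out a linear noise process, as in Bach and Moulines (2013).

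Sanborn and Griffiths (2007) observed that a logistic choice implements the acceptance rule of Barker (1965). Brinkhuis and Maris (2019) and Bolsinova et al. (2022) turn logistic responses into rating chains with known invariant laws. Lemma 1 is a version of their idea for feature vectors. What we add is a dimension-free regret analysis, which does not require the chain to mix. For longer lists we borrow rare public updates from Hardt and Rothblum (2010), and the information accounting of Russo and Zou (2016).

## 3 Method

### 3.1 Problem Setting

In each of $T\ge2$ rounds, the ranker receives a query with at most $V$ documents and displays them in some order. The regret $R_T$ is the expected total number of displayed pairs whose order contradicts the true scores.

Fix a feature map $\phi$ into $\mathbb R^p$ and an unknown $\theta^*\in\mathbb R^p$. The true score of $x$ is $\langle\theta^*,\phi(x)\rangle$. Write
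$$g_{ij}=\phi(x_i)-\phi(x_j),\qquad h_{ij}=\langle\theta^*,g_{ij}\rangle,\qquad \sigma(a)=1/(1+e^{-a}).$$

**Assumption 1 (Scores).** We have $\|\theta^*\|\le S$. Any two documents of one query satisfy $\|g_{ij}\|\le1$ and $\Delta\le|h_{ij}|\le B$, where $0<\Delta\le1\le B$.

Put $c_\mu=\sigma(B)\sigma(-B)$, a lower bound on the slope $\dot\sigma(h_{ij})$. For a neural ranker, $\phi$ is the rescaled gradient of the network at initialization. Jia and Wang's analysis also starts from an exact linear representation in these features, obtained from Lemma 5.1 of Zhou et al. (2020).

**Assumption 2 (Feedback).** After a list is displayed, a set $\Omega_t$ of disjoint adjacent pairs is observed.

- Given the query and the list, each adjacent pair belongs to $\Omega_t$ with probability at least $p_0>0$.
- Each observed pair $(i,j)$ yields a fresh outcome $y\in\{\pm1\}$ with $\mathbb P(y=1)=\sigma(h_{ij})$.
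- The queries and the sets $\Omega_t$ are functions of the lists displayed so far and of a random seed. The seed is independent of the feedback noise and of the ranker's coins.

Jia and Wang's example of a pairing is $(1,2),(3,4),\dots$. Suppose a list is fully examined with probability at least $p^*$. A fair coin between that pairing and $(2,3),(4,5),\dots$ then gives $p_0=p^*/2$.

The **two-document setting** is the special case in which $V=2$, the pair is always observed, and its feature differences $g_1,\dots,g_T$ are fixed in advance.

### 3.2 Ranking Model Learning in One Pass

**RankNet SGD.** In the two-document setting, SGD starts at $\theta_1=0$. It orders the pair by the sign of $\langle\theta_t,g_t\rangle$, breaking ties by a fair coin, and sets
$$\theta_{t+1}=\theta_t+\eta_t\,\sigma(-y_t\langle\theta_t,g_t\rangle)\,y_tg_t.\tag{1}$$

**Rounded update.** We instead start from $\theta\sim N(0,\eta I)$. On observing $(g,y)$, we set
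$$\theta\leftarrow\theta+\eta yg\quad\text{with probability}\quad\sigma\big(-y\langle\theta,g\rangle-\eta\|g\|^2/2\big),\tag{2}$$
and otherwise leave $\theta$ unchanged. Let $P_g$ be the Markov kernel of (2), including the randomness of $y$. Let $\pi=N(\theta^*,\eta I)$.

**Lemma 1 (Invariance).** For every $g$, the kernel $P_g$ is reversible with respect to $\pi$.

The next lemma converts prediction errors into progress. Define
$$\ell(z)=\min\{|z|,1\}\,\mathbf 1\{|z|\ge\Delta\}.$$

**Lemma 2 (Entropy Decrease).** Suppose $\|g\|\le1$, $|\langle\theta^*,g\rangle|\le B$ and $\eta\le\Delta/4$. Every law $\mu$ with $\mathrm{KL}(\mu\|\pi)<\infty$ satisfies
$$\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu P_g\|\pi)\ \ge\ \frac{c_\mu\Delta}{54}\,\mathbb E_{\theta\sim\mu}\,\ell(\langle\theta-\theta^*,g\rangle)-e^{-\Delta^2/(16\eta)}.$$

Both lemmas are proved in Appendix A. Because the last term is exponentially small, we can take $\eta$ as large as order $\Delta^2/\log T$.

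**Result ranking strategy.** With two documents we rank by $\theta$. With longer lists, this would make the observed pairs depend on $\theta$, and Lemma 2 would not apply. We therefore display the ranking of a second vector $v$, which receives only occasional corrections from $\theta$.

> **Algorithm 1: Rounded RankNet**
>
> 1. Set $N=TV$, $\eta=\Delta^2/(16\ln N)$ and $\rho=c_\mu\Delta^2/(432B\ln N)$.
> 2. Draw $\theta\sim N(0,\eta I)$ and set $v=0$.
> 3. In round $t$, display the documents by decreasing $\langle v,\phi(x)\rangle$, breaking ties by index.
> 4. Process the pairs $(i,j)\in\Omega_t$ from the top, with $i$ above $j$ and $g=g_{ij}$:
>    - Declare a *conflict* if $\langle v,g\rangle\ge0>\langle\theta,g\rangle$. On a conflict, set $v\leftarrow v-g$ with probability $\rho$.
>    - Apply (2) to $\theta$.

The algorithm stores two vectors and uses $O(p)$ arithmetic operations per observed pair.

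## 4 Regret Analysis

Complete proofs for this section are in Appendix B. We begin with the limit of plain SGD.

**Theorem 3 (Lower Bound for SGD).** There are absolute constants $c,T_0>0$ with the following property. For every $T\ge T_0$ and every deterministic schedule $\eta_1,\dots,\eta_T\in[0,1]$, there is a two-document instance with $p=3$, $S=5$, $\Delta=1$ and $B=3$ on which (1) has
$$R_T\ge cT^{1/3}.$$

*Proof sketch.* Small steps need about $1/\eta$ rounds to correct an initially misleading gradient. Against larger steps we mix two nearly parallel queries. Their second coordinates have size $\Theta(\eta)$ and are balanced so that an error of either sign in the first coordinate pushes the second coordinate the wrong way. This drift has order $\eta^3$. It overcomes a test query presented with probability $\Theta(\eta^2)$, which costs $\Omega(\eta^2T)$ errors. ∎

**Remark.** The example occurs inside the two-layer ReLU NTK. In Jia and Wang's normalization, that kernel is
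$$K(x,x')=\langle x,x'\rangle\,\mathbb P(u>0,u'>0)+2\,\mathbb E[u_+u'_+],$$
where $(u,u')$ is centered Gaussian with the Gram matrix of $x,x'$ as covariance. Its feature map satisfies
$$\langle\phi(x)-\phi(-x),\,\phi(x')-\phi(-x')\rangle=\langle x,x'\rangle+2\,\mathbb E[uu']=3\langle x,x'\rangle.$$
So the documents $\pm g/\sqrt3$ realize any feature difference $g$ isometrically. These documents repeat, and their norms are at most one rather than exactly one. The differences span only three dimensions, so the failure is not caused by a large effective dimension.

The exponent $1/3$ is exact.

**Theorem 4 (Upper Bound for SGD).** In the two-document setting under Assumption 1, update (1) with $\eta_t=T^{-1/3}$ has $R_T\le CT^{1/3}$. The constant $C$ depends only on $S$, $\Delta$ and $B$.

Rounding reduces this polynomial regret to a logarithm.

**Theorem 5 (Rounded Updates).** Suppose Assumptions 1 and 2 hold, and take $\eta$ as in Algorithm 1.

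(a) In the two-document setting, ranking by $\theta$ and updating by (2) gives
$$R_T\le\frac{486\,S^2\ln(2T)}{c_\mu\Delta^4}.$$

(b) For any $V\ge2$, Algorithm 1 gives
$$R_T\le\binom V2\frac{6400\,BS^2\ln(TV)}{p_0\,c_\mu\Delta^4}.$$
Its displayed model $v$ changes at most $12S^2/\Delta^2$ times in expectation.

*Proof sketch.* The initial relative entropy is at most $S^2/(2\eta)$, and summing Lemma 2 proves (a). In (b), each change of $v$ reveals about $\ln N$ nats about $\theta$, which permits further errors of $\theta$. Those errors can in turn cause further changes of $v$. Our choice of $\rho$ makes this feedback contract by a factor of two. ∎

The last statement shows where improvement ends. It uses the standard sparse construction for bounded label noise (Massart and Nédélec, 2006; Raginsky and Rakhlin, 2011).

**Proposition 6.** Let $\Delta\le1$, $S\ge4\Delta$ and $T\ge(S/\Delta^2)^4$. Every algorithm has $R_T\ge cS^2\ln T/\Delta^4$ on some two-document instance with $B=1$ and sufficiently large $p$. Here $c>0$ is absolute.

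## 5 Conclusion

For tangent rankers with a score gap and logistic feedback, retraining is unnecessary, but the form of the online update matters. In the two-document setting, RankNet SGD has worst-case regret $\Theta(T^{1/3})$, while its rounded version has the optimal order $\log T$.

We have not treated networks whose features move during training, or queries chosen as a function of past clicks. Theorem 3 does not cover momentum or data-dependent step sizes. We do not claim that the dependence on $V$ is optimal, and we report no experiments.

## Appendix A. Proofs of Lemmas in Section 3

Both lemmas are trivial for $g=0$, so assume $g\ne0$. Write
$$h=\langle\theta^*,g\rangle,\quad a=\langle\theta,g\rangle,\quad z=a-h,\quad \epsilon=\eta\|g\|^2,\quad P=P_g.$$
The chain moves to $\theta+\eta g$ and to $\theta-\eta g$ with respective probabilities
$$p_+=\sigma(h)\,\sigma(-a-\epsilon/2),\qquad p_-=\sigma(-h)\,\sigma(a-\epsilon/2).$$
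These moves change $z$ by $\pm\epsilon$. We repeatedly use $\sigma(s)/\sigma(-s)=e^s$.

### A.1 Proof of Lemma 1

The move from $\theta+\eta g$ back to $\theta$ has probability $\sigma(-h)\sigma(a+\epsilon/2)$. The ratio of the forward to the backward probability is therefore $e^{h-a-\epsilon/2}$. The Gaussian densities satisfy
$$\frac{\pi(\theta+\eta g)}{\pi(\theta)}=\exp\Big(-\langle\theta-\theta^*,g\rangle-\frac{\eta\|g\|^2}{2}\Big)=e^{h-a-\epsilon/2}.$$
This is detailed balance. ∎

### A.2 Proof of Lemma 2

**Step 1: a drift inequality.** Put
$$\beta=\Delta/8,\qquad G(\theta)=\exp\big(\beta(|z|-\Delta)/\epsilon\big),\qquad r(\theta)=\frac{c_\mu\Delta}{27}\,\ell(z),\qquad b=\tfrac12e^{-\Delta^2/(16\eta)}.$$
We claim that
$$PG\le(1-r)G+b.\tag{3}$$

If $|z|<\Delta/2$, then $r=0$, and $G\le2b$ because $\epsilon\le\eta$. Hence $PG-G\le(e^\beta-1)G\le b$.

Suppose $z\ge\Delta/2$. Since $\epsilon\le\Delta/4$, neither move changes the sign of $z$. Also
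$$p_-\ge\sigma(-h)\sigma(h)\ge c_\mu,\qquad p_+\le\sigma(h)\sigma(-a+\epsilon/2)=e^{-z+\epsilon/2}p_-.$$
Using $\beta+\epsilon/2\le\Delta/4\le z/2$, we obtain
$$1-\frac{PG}{G}=(1-e^{-\beta})(p_--e^\beta p_+)\ge(1-e^{-\Delta/8})\,c_\mu\,(1-e^{-z/2})\ge\frac\Delta9\cdot c_\mu\cdot\frac{\min\{z,1\}}3\ge r.$$
The case $z\le-\Delta/2$ follows because $P_{-g}=P_g$. This proves (3).

In particular $PG\le G+b$. Applying $P$ to this and using (3) gives
$$P^2G\le(1-r)G+2b.\tag{4}$$

**Step 2: from drift to entropy.** Let $X\sim\mu$ and $X'\sim P(X,\cdot)$. If $\mu$ were $\pi$, Lemma 1 would make $P(X',\cdot)$ the conditional law of $X$ given $X'$. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu P\|\pi)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid X')\,\|\,P(X',\cdot)\big).$$

Put $W=1+G$. Apply the variational inequality $\mathrm{KL}(Q\|Q')\ge\mathbb E_Q\ln W-\ln\mathbb E_{Q'}W$, and then $-\ln s\ge1-s$. The right side above is at least
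$$\mathbb E\Big[-\ln\frac{PW(X')}{W(X)}\Big]\ge\mathbb E\Big[1-\frac{P^2W(X)}{W(X)}\Big]\ge\mathbb E_\mu\Big[\frac{rG}{1+G}\Big]-2b.$$
The last step uses (4). The ratios are bounded above and below, since one move changes $W$ by a factor of at most $e^\beta$.

Wherever $r>0$ we have $G\ge1$, so $G/(1+G)\ge1/2$. The lemma follows. ∎

## Appendix B. Proofs of Theorems in Section 4

### B.1 Proof of Theorem 3

Let $\psi(s)=\tanh(s/2)$, which is $\frac12$-Lipschitz. Then $\mathbb Ey_t=\psi(\langle\theta^*,g_t\rangle)$, and (1) becomes
$$\theta_{t+1}=\theta_t+\frac{\eta_t}2\big(y_t-\psi(\langle\theta_t,g_t\rangle)\big)g_t.$$

Take $\theta^*=(4\ln3,-1,1)$, whose norm is below 5. Note that $\psi(\ln3)=1/2$ and $\psi(2\ln3)=4/5$. Denote the first two coordinates of the iterate by $(a,b)$. The query $g^{\rm test}=(0,1,0)$ is misranked whenever $b>0$.

We designate certain rounds as *active*. All other rounds use $g=(0,0,1)$, which leaves $(a,b)$ unchanged. Active queries are drawn independently of each other and of the feedback noise. By averaging, a lower bound for this random sequence also holds for some fixed sequence.

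Every query below has norm at most one and a true score difference of magnitude in $[1,3]$. In particular, $\operatorname{Var}(y_t\mid g_t)\ge1-\psi(3)^2$.

Put $\eta_*=KT^{-1/3}$, where the absolute constant $K$ is chosen in Case 2.

**Case 1: at least $T/2$ rounds have $\eta_t\le\eta_*$.**

Make the first $n=\lfloor1/(8\eta_*)\rfloor$ of these rounds active, which is possible for large $T$. In each, present $g^{\rm test}$ with probability $1/4$ and $(1/2,1/2,0)$ otherwise.

Throughout, $\|(a,b)\|\le n\eta_*\le1/8$. We have $\psi(2\ln3-1/2)\ge1/2\ge\psi(1)$. So the conditional mean increment of $b$ in an active round is at least
$$\frac{\eta_t}2\Big(\frac34\cdot\frac12\cdot\frac12-\frac14\cdot\frac12-\frac1{16}\Big)=0.$$
Thus $b_t\ge M_t$, where $M_t$ is the sum of the centered increments before round $t$.

Let $s_t$ be the sum of the squared step sizes over earlier active rounds. If $s_t=0$, then $b_t=0$, and the test query is misranked with probability $1/2$.

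Suppose $s_t>0$. The centered increment in an active round $j$ has magnitude at most $2\eta_j$ and conditional variance at least $c\eta_j^2$. Hence $\mathbb EM_t^2\ge cs_t$, and Azuma's inequality gives $\mathbb EM_t^4\le Cs_t^2$. For a centered variable $M$, the Hölder and Cauchy–Schwarz inequalities give
$$\frac{(\mathbb EM^2)^3}{\mathbb EM^4}\le(\mathbb E|M|)^2=4(\mathbb EM_+)^2\le4\,\mathbb EM^2\;\mathbb P(M>0).$$
So $\mathbb P(b_t>0)$ is at least a positive absolute constant. Therefore $R_T=\Omega(n)=\Omega(T^{1/3})$.

**Case 2: more than $T/2$ rounds have $\eta_t>\eta_*$.**

*Step 1: the queries.* Sort these rounds into classes $\eta_t\in(\eta/2,\eta]$, where $\eta\in\{1,\frac12,\frac14,\dots\}$ and $\eta>\eta_*$. The sum of $\eta_*/\eta$ over these values of $\eta$ is below 2. So some class has $n\ge T\eta_*/(4\eta)$ rounds, and we make that class active. Then
$$n\eta^3\ge K^3/4,\qquad n\eta^2\ge K^2T^{1/3}/4.\tag{5}$$

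Let $k=24/25$ and $\alpha=c_0\eta$, for a small absolute constant $c_0\le1/4$ chosen below. In an active round, present $g^{\rm test}$ with probability $\alpha^2$. Otherwise choose uniformly between
$$g^{(1)}=(1/2,\ \alpha,\ 0),\qquad g^{(2)}=(1/4,\ -k\alpha,\ 0).$$
Their mean residuals $\mathbb Ey-\psi(\langle\theta,g\rangle)$ are
$$r_1=\psi(2\ln3-\alpha)-\psi(a/2+\alpha b),\qquad r_2=\psi(\ln3+k\alpha)-\psi(a/4-k\alpha b).$$

Let $r_1^0,r_2^0$ be their values at $\alpha=0$. Put
$$z=a-4\ln3,\qquad m=\min\{z^2,1\},\qquad \tau=\psi(a/4).$$
Since $\psi(a/2)=2\tau/(1+\tau^2)$ and $|\tau|<1$,
$$r_1^0-kr_2^0=\frac{(2\tau-1)^2(6\tau+8)}{25(1+\tau^2)}\ge\frac{(2\tau-1)^2}{25}\ge c_1m\tag{6}$$
for an absolute constant $c_1>0$. The last step holds because $\tau$ is a smooth function of $z$ with positive derivative, and equals $1/2$ at $z=0$.

*Step 2: a corrected coordinate with positive drift.* Let $\chi$ be the even $C^1$ function with $\chi(z)=z^2/2$ for $|z|\le2$ and $\chi'(z)=(4-z)_+$ for $z\ge2$. Then $0\le\chi\le4$, $|\chi'(z)|\le2\min\{|z|,1\}$, and $\chi'$ is 1-Lipschitz. Set
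$$\kappa=\min\{c_1/7,\ 1/2\},\qquad X=b+\kappa\alpha\chi(z).$$

Write $\delta X$ and $\delta a$ for the increments in an active round. Given the past, and given that the query is not the test query,
$$\mathbb E\,\delta X=\frac{\eta_t\alpha}4\Big[\Big(1+\frac{\kappa\chi'(z)}2\Big)r_1-\Big(k-\frac{\kappa\chi'(z)}4\Big)r_2\Big]+\kappa\alpha\,\mathbb EQ,\tag{7}$$
where $Q=\chi(z+\delta a)-\chi(z)-\chi'(z)\,\delta a$.

Both coefficients in round brackets lie in $[1/2,3/2]$. Since $r_1$ decreases and $r_2$ increases with $b$, the square bracket decreases with $b$. At $b=1$ we have $|r_i-r_i^0|\le\alpha$. Also $|r_i^0|\le2\min\{|z|,1\}$. By (6), for every $b\le1$ the square bracket is therefore at least
$$(c_1-3\kappa)m-3\alpha.$$

Next we bound $Q$, using $|\delta a|\le\eta_t/2\le1/2$. If $|z|\le1$, then $Q=(\delta a)^2/2$, so $\mathbb EQ\ge c_2\eta_t^2$ with $c_2=(1-\psi(3)^2)/128$. If $|z|>1$, then $m=1$ and $Q\ge-\eta_t^2/8$. In both cases,
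$$\mathbb EQ\ge c_2\eta_t^2-\eta_tm.$$

Substitute both bounds into (7). The coefficient of $m$ is nonnegative because $c_1\ge7\kappa$. So for $b\le1$, the quantity (7) is at least $\eta_t\alpha(c_2\kappa\eta_t-\alpha)$.

The test query has probability $\alpha^2$ and changes $X$ by at most $\eta$. The other two queries change $X$ by at most $2\alpha\eta$. Put $c_3=c_2\kappa/32$. For sufficiently small $c_0$, conditionally on the past,
$$\mathbb E\,\delta X\ge c_3\alpha\eta^2\quad\text{whenever }b\le1,\qquad\qquad \mathbb E(\delta X)^2\le5\alpha^2\eta^2\quad\text{always}.\tag{8}$$
Fix such a $c_0$ with $c_0\le c_3/20$.

*Step 3: counting errors.* Consider $F(X)=(1-X)_+^2$. It is initially at most one, and
$$F(X+\delta X)\le F(X)-2(1-X)_+\,\delta X+(\delta X)^2.$$
If $X<1$, then $b<1$, so (8) applies. Summing over the active rounds gives
$$2c_3\alpha\eta^2\sum_t\mathbb E(1-X_t)_+\le1+5n\alpha^2\eta^2.$$

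If $b_t\le0$, then $X_t\le4\kappa\alpha\le1/2$. Hence
$$\sum_t\mathbb P(b_t\le0)\le\frac1{c_0c_3\eta^3}+\frac{5n\alpha}{c_3}.$$
The second term is at most $n/4$. Choose $K^3=16/(c_0c_3)$. By (5), the first term is then also at most $n/4$.

So $b_t>0$ in at least $n/2$ active rounds in expectation. In each active round, the test query is drawn with probability $\alpha^2$, independently of $b_t$. By (5),
$$R_T\ge\alpha^2n/2\ge c_0^2K^2T^{1/3}/8.\qquad∎$$

### B.2 Proof of Theorem 4

Let $\eta=T^{-1/3}$, $h_t=\langle\theta^*,g_t\rangle$ and $\varepsilon_t=(y_t+1)/2-\sigma(h_t)$. The variables $\varepsilon_t$ are independent, centered and bounded by one.

**Step 1: the linear noise process.** Define
$$A_t=I-\eta\dot\sigma(h_t)g_tg_t^\top,\qquad\nu_1=0,\qquad\nu_{t+1}=A_t\nu_t+\eta\varepsilon_tg_t,\qquad n_t=\langle\nu_t,g_t\rangle.$$
Fix $t$ and put $u_s=A_{s+1}\cdots A_{t-1}g_t$. Then
$$n_t=\sum_{s<t}\eta\langle g_s,u_s\rangle\,\varepsilon_s,$$
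with deterministic coefficients. Since $u_{s-1}=A_su_s$,
$$\|u_s\|^2-\|u_{s-1}\|^2\ge\eta c_\mu\langle g_s,u_s\rangle^2.$$
By telescoping, the squared coefficients sum to at most $\eta/c_\mu$. Consequently,
$$\mathbb En_t^4\le3\eta^2/c_\mu^2,\qquad\mathbb P(|n_t|>x)\le2e^{-c_\mu x^2/(2\eta)}.\tag{9}$$

**Step 2: the remainder.** Put $D_t=\theta_t-\theta^*-\nu_t$ and $r_t=\langle D_t,g_t\rangle$. Then $D_{t+1}=D_t-\eta(f_t+d_t)g_t$, where
$$f_t=\sigma(h_t+n_t+r_t)-\sigma(h_t+n_t),\qquad d_t=\sigma(h_t+n_t)-\sigma(h_t)-\dot\sigma(h_t)n_t.$$
We have $|d_t|\le n_t^2$ and $f_t^2\le r_tf_t/4$. Since $\eta\le1$,
$$\|D_{t+1}\|^2-\|D_t\|^2\le\eta\big(-\tfrac32r_tf_t+2|r_td_t|+2d_t^2\big).$$

Let $c'=\dot\sigma(B+2)$. Let $E$ be the event that $|n_t|\le\frac12\min\{\Delta,\sqrt{c'}\}$ for all $t\le T$. Write $m_t=\min\{r_t^2,|r_t|\}$. On $E$,
$$r_tf_t\ge c'm_t,\qquad 2|r_td_t|\le c'm_t/2+2d_t^2/c'.$$
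The second inequality follows from AM–GM when $|r_t|\le1$, and from $|d_t|\le c'/4$ otherwise. Telescoping gives, on $E$,
$$c'\sum_tm_t\le S^2/\eta+(2+2/c')\sum_tn_t^4.$$

A ranking error requires $|n_t+r_t|\ge\Delta$, which on $E$ implies $m_t\ge\Delta^2/4$. By (9),
$$R_T\le C\big(S^2/\eta+\eta^2T\big)+2T^2e^{-c/\eta},$$
where $c,C>0$ depend only on $\Delta$ and $B$. This is $O(T^{1/3})$. ∎

### B.3 Proof of Theorem 5

Assumption 1 forces $S\ge\Delta$, and $\ln N\ge1$ since $N\ge4$. Our choice of $\eta$ gives
$$\mathrm{KL}\big(N(0,\eta I)\,\|\,\pi\big)\le\frac{S^2}{2\eta}=\frac{8S^2\ln N}{\Delta^2},\qquad e^{-\Delta^2/(16\eta)}=\frac1N.$$

**Part (a).** A ranking error implies $\ell(\langle\theta_t-\theta^*,g_t\rangle)\ge\Delta$. Summing Lemma 2 over the rounds gives
$$\frac{c_\mu\Delta^2}{54}R_T\le\frac{8S^2\ln N}{\Delta^2}+1\le\frac{9S^2\ln N}{\Delta^2}.$$

**Part (b).** Number the observed pairs in the order they are processed. Append steps with $g=0$ until there are $N$ steps. Let $\theta_n$ be the value of $\theta$ before step $n$, and let $Z_n$ indicate that $v$ changes in that step. Put
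$$h_n=\langle\theta^*,g_n\rangle,\quad z_n=\langle\theta_n-\theta^*,g_n\rangle,\quad u=\mathbb E\sum_nZ_n,\quad\mathcal E=\mathbb E\sum_n\ell(z_n).$$

*Step 1: errors of $\theta$.* Condition on the environment's seed. Then $v$, the displayed lists and $g_n$ are all determined by the earlier bits $Z_{<n}$. Define
$$\Phi_n=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta_n\mid Z_{<n})\,\|\,\pi\big).$$
Conditioning also on $Z_n$ increases this quantity by
$$I(\theta_n;Z_n\mid Z_{<n})\le H(Z_n)\le\mathbb EZ_n\cdot\ln N+1/N.$$
The last step bounds the entropy by the cross-entropy against a Bernoulli variable with mean $1/(N+1)$.

Given $Z_{\le n}$ and $\theta_n$, the next iterate has law $P_{g_n}(\theta_n,\cdot)$. Applying Lemma 2 to each conditional law gives
$$\Phi_{n+1}\le\Phi_n+\mathbb EZ_n\cdot\ln N+\frac2N-\frac{c_\mu\Delta}{54}\,\mathbb E\,\ell(z_n).$$
Sum over $n$ and average over the seed:
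$$\frac{c_\mu\Delta}{54}\,\mathcal E\le\frac{8S^2\ln N}{\Delta^2}+u\ln N+2.\tag{10}$$

*Step 2: changes of $v$.* A change occurs only when $\langle v,g_n\rangle\ge0$, so it increases $\|v\|^2$ by at most one. It adds $-h_n$ to $\langle v,\theta^*\rangle$.

If $h_n<0$, then $-h_n\ge\Delta$. If $h_n>0$, the conflict gives $|z_n|>h_n\ge\Delta$, so $h_n\le B\,\ell(z_n)$. In both cases,
$$-h_n\ge\Delta-2B\,\ell(z_n).$$

The coin of probability $\rho$ is fresh, so $\mathbb E[Z_n\ell(z_n)]\le\rho\,\mathbb E\,\ell(z_n)$. For the final value of $v$, we obtain
$$\Delta u-2B\rho\,\mathcal E\le\mathbb E\langle v,\theta^*\rangle\le S\sqrt u\le\frac{\Delta u}2+\frac{S^2}{2\Delta}.$$
Substituting the value of $\rho$ gives
$$u\le\frac{S^2}{\Delta^2}+\frac{c_\mu\Delta}{108\ln N}\,\mathcal E.\tag{11}$$

Inserting (11) into (10) gives $c_\mu\Delta\,\mathcal E/108\le11S^2\ln N/\Delta^2$. Hence
$$\mathcal E\le\frac{1188\,S^2\ln N}{c_\mu\Delta^3},\qquad u\le\frac{12S^2}{\Delta^2}.\tag{12}$$

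*Step 3: incorrect lists.* An incorrect list has a mis-ordered adjacent pair. The topmost such pair is observed with probability at least $p_0$. When it is processed, $h_n\le-\Delta$, and at least one of the following holds:

- $v$ has already changed in this round;
- the pair is a conflict;
- $\langle\theta_n,g_n\rangle\ge0$, so that $\ell(z_n)\ge\Delta$.

The expected numbers of rounds of these three kinds are at most $u$, $u/\rho$ and $\mathcal E/\Delta$. Each incorrect list has at most $\binom V2$ mis-ordered pairs. By (12),
$$R_T\le\binom V2\frac{u+u/\rho+\mathcal E/\Delta}{p_0}\le\binom V2\frac{(12+5184+1188)\,BS^2\ln N}{p_0\,c_\mu\Delta^4}.\qquad∎$$

### B.4 Proof of Proposition 6

Put
$$k=\lfloor S^2/(10\Delta^2)\rfloor\ge1,\qquad q=\lfloor T^{1/4}\rfloor\ge4,\qquad M=\lfloor\ln q/\Delta^2\rfloor\ge1.$$
Take orthonormal vectors $e_0$ and $e_{j,i}$, for $j\le k$ and $i\le q$. Present each query $g_{j,i}=(e_0+e_{j,i})/\sqrt2$ exactly $M$ times. This takes $kqM\le(S^2/\Delta^4)q^2\le T$ rounds. Fill the remaining rounds with $e_0/\sqrt2$.

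Independently for each $j$, let $U_j=0$ with probability $1/2$, and otherwise let $U_j$ be uniform on $\{1,\dots,q\}$. With the convention $e_{j,0}=0$, set
$$\theta^*=\sqrt2\,\Delta\Big(-e_0+2\sum_je_{j,U_j}\Big).$$
Then $\|\theta^*\|^2\le2\Delta^2(1+4k)\le S^2$. The score difference of $g_{j,i}$ is $\Delta$ if $U_j=i$, and $-\Delta$ otherwise.

Consider one presentation of $g_{j,i}$, and condition on all $U_{j'}$ with $j'\ne j$. Let $a_0$ and $a_1$ be the probabilities that the algorithm predicts a positive difference when $U_j=0$ and when $U_j=i$, respectively. Its error probability is at least
$$a_0/2+(1-a_1)/(2q).$$

The two laws of the history differ only through at most $M$ outcomes. Each contributes relative entropy $\Delta\tanh(\Delta/2)\le\Delta^2/2$. By data processing,
$$a_1\ln(1/a_0)-\ln2\le M\Delta^2/2\le\tfrac12\ln q.$$
So either $a_1<1/2$ or $a_0\ge1/(4q)$. In both cases the error probability is at least $1/(8q)$.

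Summing over the $kqM$ presentations, the regret averaged over $\theta^*$ is at least $kM/8\ge cS^2\ln T/\Delta^4$. Some value of $\theta^*$ attains this average. ∎
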